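# A Short Proof of the Optimality of the Double Bootstrap in Estimating the Extreme-value Index

Claude

*Autonomous unpublished manuscript*

**Abstract**

Draisma, de Haan, Peng and Pereira use two bootstraps to select the number of upper order statistics in the moment estimator and in Pickands' estimator. We give a short proof of their theorem that this selection is asymptotically optimal. It rests on one distribution-free moment inequality, which couples a resample to a fresh sample. The setting is theirs: a second order condition with $\rho<0$, a non-vanishing bias of power type, resample sizes that tend to infinity and are $O(n^{1-\epsilon})$, and, for the moment estimator, a positive right end point and $\gamma\notin\{0,\rho\}$. We add two provisos and show that the theorem is false without them. The truncation exponent must be at least $1/2$. For the moment estimator with $\rho<\gamma<0$, the plug-in constant must come from the correct branch of its formula, which can be arranged from the data.

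*Key words & phrases:* Double bootstrap, coupling, moment estimator, Pickands estimator, Rényi representation.

## 1 Introduction

Let $X_{n,1}\le\dots\le X_{n,n}$ be the order statistics of an i.i.d. sample $\mathcal X_n=\{X_1,\dots,X_n\}$ from a distribution function $F$ in the extreme-value domain of attraction $D(G_\gamma)$. We consider two estimators of $\gamma$. The first is the generalized Pickands estimator

$$\hat\gamma_{n,\theta}(k):=\frac1{-\log\theta}\log\frac{X_{n,n-[k\theta^2]}-X_{n,n-[k\theta]}}{X_{n,n-[k\theta]}-X_{n,n-[k]}},\qquad 0<\theta<1,\tag{1.1}$$

where $[\cdot]$ is the integer part. The second is the moment estimator of Dekkers et al. (1989),

$$\hat\gamma_{n,2}(k):=M^{(1)}+1-\frac12\Big(1-\frac{(M^{(1)})^2}{M^{(2)}}\Big)^{-1},\tag{1.2}$$

where $M^{(j)}:=\frac1k\sum_{i=0}^{k-1}(\log X_{n,n-i}-\log X_{n,n-k})^j$.

The best $k$ depends on unknown second order features of $F$ (Dekkers and de Haan (1993)). For Hill's estimator, Hall (1990) proposed to find it from small resamples, and Danielsson et al. (2001) made this fully adaptive by using two resample sizes. Draisma et al. (2000), cited below as DHPP, extended the method to (1.1) and (1.2). Their main result is Corollary 3.3, with Theorem 4.5 as its counterpart for (1.1). Belzile and Davison (2026) review this and other selection rules.

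The proof in DHPP is the only one we know. It establishes a weighted second order inequality for the quantile function, and transfers it to the empirical quantile function by almost sure bounds for empirical processes. It then goes through the expansion of the estimators three times: in probability, in mean square, and for the resample.

We compare the resample with a fresh sample on the exponential scale, before $F$ enters. The comparison takes a few lines (Lemma 5.1) and serves both estimators and all $k$ at once. After it, one expansion per estimator covers the sample and the resample, in law and in mean square. We need no empirical process theory, no second order theory for empirical quantiles, and no exponential inequality.

Several ingredients are borrowed. Studying the bootstrap by a quantile coupling goes back to Bickel and Freedman (1981). Our representation of the resample is the one used by Csörgő and Mason (1989) and by DHPP. Bobbia et al. (2019) put forward coupling as a replacement for tail processes, and Boucheron and Thomas (2015) use Rényi's representation in the adaptive choice of $k$. Random $k$ is handled by the method of Anscombe (1952); compare Hall and Welsh (1985). Gaussian approximations of bootstrapped tail processes, aimed at limit laws and confidence intervals, are developed by Litvinova and Silvapulle (2020) and de Haan and Zhou (2024); we do not use them. What we add is the weighted $L^p$ bound of Lemma 5.1 and the argument built on it.

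Section 2 describes the argument. Sections 3 and 4 state the results and Section 5 proves them. The appendix shows that the two provisos we add to the statement of DHPP cannot be dropped.

## 2 Outline

The method replaces the unobservable error $\hat\gamma(k)-\gamma$ by a difference $D(k)$ of two estimators. It minimizes the bootstrap second moment of $D(k)$ at two resample sizes and extrapolates to size $n$. We justify this as follows.

*Step 1:* Couple a resample of size $m$ to a sample independent of the data. On the exponential scale their $i$-th largest values differ by at most $\Delta/\sqrt i$, where $\Delta\to0$ in every $L^p$.

*Step 2:* Expand the estimators for any array this close to an exponential sample. The perturbation contributes $o(k^{-1/2})$.

*Step 3:* Fix the data. Step 2 applies to every intermediate sequence $k$, including the least favourable one. So the bootstrap criterion is uniformly equivalent to variance plus squared bias.

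*Step 4:* Minimize and extrapolate.

## 3 Main results for moment estimator

Let $U$ be the left-continuous inverse of $1/(1-F)$. Put $\gamma_+:=\gamma\vee0$, $\gamma_-:=\gamma\wedge0$ and

$$h_\lambda(x):=\int_0^xe^{\lambda y}\,dy,\qquad H_{\lambda,\rho}:=(h_{\lambda+\rho}-h_\lambda)/\rho .$$

Throughout this section $F\in D(G_\gamma)$, $U(\infty)>0$, and for each real $x$, as $t\to\infty$,

$$\frac{\log U(te^x)-\log U(t)}{a(t)/U(t)}=h_{\gamma_-}(x)+A(t)\{H_{\gamma_-,\rho}(x)+o(1)\}.\tag{3.1}$$

Here $a>0$ and $A\to0$ are measurable, and $A$ is eventually positive or eventually negative. We also assume

$$\rho<0,\qquad\gamma\ne0,\qquad\gamma\ne\rho,\qquad\gamma(1-\rho)+\rho\ne0.\tag{3.2}$$

The last condition says that the constants $b$ and $\bar b$ below are non-zero. It is implicit in DHPP, whose formulas divide by them.

With $q_l:=1-l\gamma_-$, define $A_0$, $\rho^*$, $b$ and $\bar b$ by the following table.

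| Case | $A_0$ | $\rho^*$ | $b$ | $\bar b$ |
|---|---|---|---|---|
| I: $\gamma>0$ | $A$ | $\rho$ | $\dfrac{\gamma(1-\rho)+\rho}{\rho(1-\rho)^2}$ | $-\dfrac{\gamma(1-\rho)+\rho}{2(1-\rho)^3}$ |
| II: $\rho<\gamma<0$ | $a/U$ | $\gamma$ | $\dfrac1{q_1}$ | $\dfrac1{q_1}-\dfrac1{\sqrt{q_1q_2}}$ |
| III: $\gamma<\rho$ | $A$ | $\rho$ | $\dfrac{q_1q_2}{(q_1-\rho)(q_2-\rho)}$ | $\dfrac{-\rho q_1^2}{2(q_1-\rho)(q_2-\rho)(q_3-\rho)}$ |

Further let

$$V^2:=\gamma_+^2+\frac{q_1^2q_2(1-\gamma_-+6\gamma_-^2)}{q_3q_4},\qquad
\bar V^2:=\frac{\gamma_+^2}4+\frac{q_1^4(1-6\gamma_-+35\gamma_-^2-78\gamma_-^3+72\gamma_-^4)}{4q_2q_3q_4q_5q_6}.$$

These are the constants of DHPP, whose formula (3.4) has the misprint $\gamma+1$ for $\gamma^2+1$. Their auxiliary estimator and the resulting difference are

$$\hat\gamma_{n,3}(k):=\sqrt{M^{(2)}/2}+1-\frac23\Big(1-\frac{M^{(1)}M^{(2)}}{M^{(3)}}\Big)^{-1},\qquad D_n(k):=\hat\gamma_{n,2}(k)-\hat\gamma_{n,3}(k).$$

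As in DHPP, an *asymptotic second moment* is the second moment of the approximating normal law. By Lemma 5.3, those of $\hat\gamma_{n,2}(k)-\gamma$ and $D_n(k)$ are

$$R(n,k):=\frac{V^2}k+b^2A_0^2(n/k),\qquad\bar R(n,k):=\frac{\bar V^2}k+\bar b^2A_0^2(n/k).$$

Following their Remark 3.1, we minimize over the set $K_n$ of integers in $[\log n,n/\log n]$. Let $k_0(n)$ and $\bar k_0(n)$ be minimizers of $R(n,\cdot)$ and $\bar R(n,\cdot)$.

The function $|A_0|$ is regularly varying with index $\rho^*$. Asymptotic inversion of $t/A_0^2(t)$ gives a function $\kappa$, regularly varying with index $\nu:=-2\rho^*/(1-2\rho^*)\in(0,1)$, such that

$$-2\rho^*\,\kappa(n)\,A_0^2(n/\kappa(n))\to1.\tag{3.3}$$

(DHPP write $\kappa(n)=n/s^-(1/n)$, where $s$ decreases and $A_0^2(t)\sim\int_t^\infty s$. This agrees with (3.3), since $ts(t)\sim-2\rho^*A_0^2(t)$ by the monotone density theorem.)

**Theorem 3.1.** *Assume (3.1) and (3.2). Then*

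$$k_0(n)\sim\kappa(n)(V^2/b^2)^{1/(1-2\rho^*)},\qquad\bar k_0(n)\sim\kappa(n)(\bar V^2/\bar b^2)^{1/(1-2\rho^*)}.$$

*For any random integers $\hat k$ with $\hat k/k_0(n)\to1$ in probability,*

$$\sqrt{k_0(n)}\,(\hat\gamma_{n,2}(\hat k)-\gamma)\xrightarrow{d}N\big(\pm V/\sqrt{-2\rho^*},\,V^2\big),$$

*where the sign is that of $bA_0$.*

For $\delta>0$ let

$$\hat\gamma_{n,4}(k):=D_n(k)\,\mathbf 1(|D_n(k)|\le k^{\delta-1/2}),$$

taken to be $0$ when $D_n(k)$ is undefined. Let $\hat\gamma^*_{m,4}(k)$ be this statistic for $m$ draws with replacement from $\mathcal X_n$. Put

$$Q(m,k):=\mathrm E\{\hat\gamma^*_{m,4}(k)^2\mid\mathcal X_n\},$$

and let $k^*(m)$ minimize $Q(m,\cdot)$ over $K_m$.

**Theorem 3.2.** *Assume (3.1) and (3.2). Let $\delta\ge1/2$, $m\to\infty$, and $m=O(n^{1-\epsilon})$ for some $\epsilon>0$. Then, in probability,*

$$\max_{k\in K_m}\Big|\frac{Q(m,k)}{\bar R(m,k)}-1\Big|\to0\qquad\text{and}\qquad\frac{k^*(m)}{\bar k_0(m)}\to1 .$$

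*The same holds with $\mathrm E\{\hat\gamma_{m,4}(k)^2\}$ in place of $Q(m,k)$.*

The main result follows. Write $T(\gamma,\rho):=V^2\bar b^2/(\bar V^2b^2)$.

**Corollary 3.3.** *Assume (3.1), (3.2), and $A_0(t)\sim c_0t^{\rho^*}$ with $c_0\ne0$. Let $\delta\ge1/2$, $n_1=O(n^{1-\epsilon})$ for some $\epsilon>0$, and $n_2:=[n_1^2/n]\to\infty$. Let $\hat\gamma_n$ and $\hat\rho_n$ be consistent for $\gamma$ and $\rho^*$. In Case II suppose also that*

$$\Pr\{\hat\rho_n<\hat\gamma_n\}\to1.\tag{3.4}$$

*Define*

$$\hat k_0(n):=\Big[\frac{k^*(n_1)^2}{k^*(n_2)}\,T(\hat\gamma_n,\hat\rho_n)^{1/(1-2\hat\rho_n)}\Big].$$

*Then $\hat k_0(n)/k_0(n)\to1$ in probability. The errors $\hat\gamma_{n,2}(\hat k_0(n))-\gamma$ and $\hat\gamma_{n,2}(k_0(n))-\gamma$, multiplied by $\sqrt{k_0(n)}$, have the same limit law and hence the same asymptotic second moment.*

*The estimator*

$$\tilde\rho_n:=\frac{\log k^*(n_1)}{2\log k^*(n_1)-2\log n_1}\tag{3.5}$$

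*is consistent for $\rho^*$. The pair $\hat\gamma_n=\hat\gamma_{n,2}([\sqrt n])$, $\hat\rho_n=\tilde\rho_n-(\log n_1)^{-1/2}$ meets the requirements in all three cases.*

**Remark 3.1.** DHPP allow every $\delta>0$ and do not impose (3.4). Theorem A shows that their statement is false in that generality, and gives a version valid for $\delta<1/2$. If $T$ is evaluated by the formula of the true case, rather than the case in which $(\hat\gamma_n,\hat\rho_n)$ falls, our proof does not need (3.4).

## 4 Main results for Pickands' estimator

Now let $\gamma$ be any real number and $\rho<0$. With $a$ and $A$ as in Section 3, replace the assumptions of that section by

$$\frac{U(te^x)-U(t)}{a(t)}=h_\gamma(x)+A(t)\{H_{\gamma,\rho}(x)+o(1)\},\qquad x\in\mathbb R.\tag{4.1}$$

DHPP assume this with $a(t)=tU'(t)$; we do not need differentiability. Put $\ell:=-\log\theta$, $A_0:=A$, $\rho^*:=\rho$ and

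$$D_n(k):=\hat\gamma_{n,\theta}(k)-\hat\gamma_{n,\theta}(k\theta^2).$$

This is the difference in their Theorem 4.2; we read the subscript $\theta^2$ in their truncated version as a misprint. The constants are now

$$V^2:=\frac{(\theta^{-1}-1)(1+\theta^{-2\gamma-1})}{\ell^2h_\gamma(\ell)^2},\qquad b:=\frac{h_\rho(\ell)h_{\gamma+\rho}(\ell)}{\ell h_\gamma(\ell)},$$

with $\bar V^2:=(1+\theta^{-2})V^2$ and $\bar b:=(1-\theta^{-2\rho})b$. Define $R$, $\bar R$, $k_0$, $\bar k_0$, $\kappa$, $Q$, $k^*$ and $\tilde\rho_n$ from these as before.

**Theorem 4.1.** *Under (4.1) with $\rho<0$, in place of (3.1) and (3.2), Theorems 3.1 and 3.2 hold for $\hat\gamma_{n,\theta}$.*

**Theorem 4.2.** *Assume (4.1) with $A(t)\sim c_0t^\rho$, $c_0\ne0$, $\rho<0$. Take $\delta$, $n_1$ and $n_2$ as in Corollary 3.3. Then*

$$\hat k_0(n):=\Big[\frac{k^*(n_1)^2}{k^*(n_2)}\Big(\frac{(1-\theta^{-2\tilde\rho_n})^2}{1+\theta^{-2}}\Big)^{1/(1-2\tilde\rho_n)}\Big]$$

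*satisfies $\hat k_0(n)/k_0(n)\to1$ in probability, and $\hat\gamma_{n,\theta}(\hat k_0(n))-\gamma$ has the same asymptotic second moment as $\hat\gamma_{n,\theta}(k_0(n))-\gamma$.*

## 5 Proofs

We write $\|\cdot\|_p$ for the $L^p$ norm, $2\le p<\infty$, and $Z,Z_1,Z_2,\dots$ for independent standard exponential variables. Constants $C$ may depend on $p$. Besides the central limit theorem and Kolmogorov's inequality, we use four classical facts.

**(F1)** For independent centred variables, $\|\sum B_l\|_p\le C(\sum\|B_l\|_p^2)^{1/2}$. This is the Marcinkiewicz–Zygmund inequality combined with Minkowski's.

**(F2)** The decreasing order statistics of $m$ standard exponential variables can be written $\xi_i=\sum_{l=i}^mZ_l/l$ (Rényi (1953)). In particular $(\xi_i-\xi_{k+1})_{i\le k}$ is an ordered exponential sample of size $k$, and by (F1)

$$\|\xi_i-\log(m/i)\|_p\le Ci^{-1/2}.\tag{5.1}$$

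**(F3)** Let $\psi$ be measurable and of constant sign, with $\psi(t+x)/\psi(t)\to e^{\lambda x}$ for each $x$. This convergence is locally uniform. So is any limit $\{f(t+x)-f(t)\}/\psi(t)\to c\,h_\lambda(x)$ with $f$ measurable. For $d>0$, Potter's bound $\psi(t+x)/\psi(t)\le2e^{\lambda x+d|x|}$ holds when $t$ and $t+x$ are large (Bingham et al. (1987), Sections 1.5 and 3.1).

**(F4)** Let $f$, $\sigma>0$ and $\alpha\to0$ be measurable, with $\alpha$ of constant sign, and suppose that for each $x$

$$\frac{f(t+x)-f(t)}{\sigma(t)}=h_g(x)+\alpha(t)\{H_{g,\rho}(x)+o(1)\}.\tag{5.2}$$

Then $\alpha(t+x)/\alpha(t)\to e^{\rho x}$ and $e^{-gx}\sigma(t+x)/\sigma(t)=1+\alpha(t)\{h_\rho(x)+o(1)\}$ (de Haan and Stadtmüller (1996), Theorem 1).

We begin with the coupling. Write $X_i=U(e^{Y_i})$ with $Y_i$ independent standard exponential, and let $\eta_1\ge\dots\ge\eta_n$ be the ordered $Y_1,\dots,Y_n$. Independently, let $W_1\le\dots\le W_m$ be uniform order statistics. Put

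$$\xi_i:=-\log W_i,\qquad\xi_i^*:=\eta_{\lceil nW_i\rceil},\qquad\Delta:=\max_{i\le m}\sqrt i\,|\xi_i^*-\xi_i|.$$

The $U(e^{\xi_i^*})$ form an ordered resample from $\mathcal X_n$. The $\xi_i$ form an ordered exponential sample that is independent of the data.

**Lemma 5.1.** *If $m=O(n^{1-\epsilon})$ with $\epsilon>0$, then $\|\Delta\|_p\to0$ for every $p$.*

*Proof.* It suffices to take $p=2r$ with an integer $r\ge1/\epsilon$. Condition on $W_i$, and put $j=\lceil nW_i\rceil$ and $z=1/(nW_i)$. Then

$$|\xi_i^*-\xi_i|\le|\eta_j-\log(n/j)|+\log(1+z).$$

By (5.1), the conditional $L^{2r}$ norm of the right side is at most $C\min(1,\sqrt z)+\log(1+z)\le C\log(1+\sqrt z)$. Hence

$$\mathrm E|\xi_i^*-\xi_i|^{2r}\le C\,\mathrm E\min\{(nW_i)^{-r},(nW_i)^{-1/2}\}.$$

For $i\ge2r$ the beta law of $W_i$ gives $\mathrm EW_i^{-r}=\prod_{l=1}^r\frac{m+1-l}{i-l}\le(2m/i)^r$. For $i<2r$ we use $\mathrm EW_i^{-1/2}\le\mathrm EW_1^{-1/2}\le3\sqrt m$, which holds because the density of $W_1$ is at most $m$. Therefore

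$$\mathrm E\Delta^{2r}\le\sum_{i\le m}i^r\,\mathrm E|\xi_i^*-\xi_i|^{2r}\le C\{m(m/n)^r+\sqrt{m/n}\}\to0.\qquad\square$$

The next lemma reduces (5.2) to a first order relation. The reduction is due to de Haan and Stadtmüller (1996); we prove the form we need.

**Lemma 5.2.** *Assume (5.2) with $\rho<0$, and put $w:=h_{g+\rho}/\rho$. Then $\sigma(t)\sim ce^{gt}$ for some $c>0$, and*

$$\frac{f(t+x)-f(t)}{ce^{gt}}=h_g(x)+\alpha(t)\{w(x)+o(1)\}\tag{5.3}$$

*locally uniformly in $x$. If $g\le0$, this holds uniformly in $x\ge0$.*

*Proof.* Let $v(t):=\log\sigma(t)-gt-\alpha(t)/\rho$. By (F4), $v(t+x)-v(t)=o(\alpha(t))$ for each $x$, and $\sum_{j\ge0}|\alpha(t+j)|=O(|\alpha(t)|)$. Summing unit steps shows that $v(t+j)$ converges as $j\to\infty$, to a limit within $o(\alpha(t))$ of $v(t)$. The limit does not depend on $t$, since $v(t+j+x)-v(t+j)\to0$. Call it $\log c$. Then $\sigma(t)=ce^{gt}\{1+\alpha(t)/\rho+o(\alpha(t))\}$, and substitution in (5.2) gives (5.3) for each $x$.

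With $\tilde f:=f/c-h_g$ and $\psi(t):=e^{gt}\alpha(t)$, relation (5.3) reads $\{\tilde f(t+x)-\tilde f(t)\}/\psi(t)\to w(x)$. By (F3) it is locally uniform.

If $g\le0$, fix $x_0>0$ and sum unit steps again. For large $t$,

$$\sup_{x\ge x_0}|\tilde f(t+x)-\tilde f(t+x_0)|\le C\sum_{j\ge0}|\psi(t+x_0+j)|\le Ce^{(g+\rho)x_0}|\psi(t)|,$$

with $C$ independent of $x_0$. Also $|w(x)-w(x_0)|\le Ce^{(g+\rho)x_0}$ for $x\ge x_0$. Let $x_0\to\infty$. $\square$

For the expansion, let $m$ and $k$ be non-random sequences with $k\to\infty$ and $k/m\to0$. Let $(\xi_i)$ be an ordered exponential sample of size $m$, and let $\xi_1^*\ge\dots\ge\xi_m^*>0$ be *any* random variables such that

$$\|\Delta\|_p=\big\|\max_{i\le m}\sqrt i\,|\xi_i^*-\xi_i|\,\big\|_p\to0\quad\text{for every }p.\tag{5.4}$$

Starred statistics are computed from the values $U(e^{\xi_i^*})$. The choice $\xi^*=\xi$ gives an ordinary sample.

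Call events *negligible* if their probability is $O(k^{-p})$ for every $p$. Write $O_L(k^{-1/2})$ or $o_L(k^{-1/2})$ for a variable whose $L^p$ norms are all of the indicated order. Write $\mathrm{Rem}$ for any quantity that, off a negligible event, is defined and satisfies

$$|\mathrm{Rem}|\le\varepsilon_m|A_0(m/k)|+o_L(k^{-1/2})$$

with non-random $\varepsilon_m\to0$. We use two rules.

**(a)** For each $d>0$, Markov's inequality gives $|O_L(k^{-1/2})|\le k^{d-1/2}$ off a negligible event.

**(b)** Let $\Phi$ be differentiable at $0$, and let $|u|\le C|A_0(m/k)|+O_L(k^{-1/2})$ off a negligible event. Then $\Phi(u)=\Phi(0)+\Phi'(0)u+\mathrm{Rem}$. Indeed, the error is $o(|u|)$, and by (a) $u\to0$ uniformly off a negligible event.

**Lemma 5.3.** *Assume (3.1), (3.2) and (5.4). Then*

$$\hat\gamma^*_{m,2}(k)-\gamma=L+bA_0(m/k)+\mathrm{Rem},\qquad D_m^*(k)=\bar L+\bar bA_0(m/k)+\mathrm{Rem}.\tag{5.5}$$

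*Here $L$ and $\bar L$ are centred and $O_L(k^{-1/2})$, with $k\mathrm EL^2\to V^2$ and $k\mathrm E\bar L^2\to\bar V^2$. Multiplied by $\sqrt k$, they converge in law to $N(0,V^2)$ and $N(0,\bar V^2)$.*

*Proof.* Put $x_i:=\xi_i-\xi_{k+1}$ and $S(\phi):=\frac1k\sum_{i\le k}\phi(x_i)$, and define $x_i^*$ and $S^*$ likewise. We use only $C^1$ functions $\phi$ on $[0,\infty)$ with $\phi(0)=0$ and $|\phi'(x)|\le C(1+x)^2$. By (F2), $S(\phi)$ is distributed as the mean of $k$ independent copies of $\phi(Z)$. So $S(\phi)=\mathrm E\phi(Z)+O_L(k^{-1/2})$ by (F1).

Since $|x_i^*-x_i|\le2\Delta/\sqrt i$, we have $|\phi(x_i^*)-\phi(x_i)|\le C(1+x_i+\Delta)^2\Delta/\sqrt i$. Hölder's inequality and (5.1) give

$$\|S^*(\phi)-S(\phi)\|_p\le\frac{C\|\Delta\|_{2p}}k\sum_{i\le k}\frac{(1+\log(k/i))^2}{\sqrt i}=o(k^{-1/2}).\tag{5.6}$$

Apply Lemma 5.2 with $f(t)=\log U(e^t)$, $\alpha(t)=A(e^t)$ and $g=\gamma_-$. Write $h=h_g$ and $\tau=\xi^*_{k+1}$. Take $t=\tau$ and $x=x_i^*$ in (5.3), raise to the power $j\le3$, and average. Since $w$ is bounded on $[0,\infty)$, whenever $\tau$ exceeds a fixed constant we obtain

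$$\frac{M^{(j)*}}{(ce^{g\tau})^j}=S^*(h^j)+\alpha(\tau)\{S^*(jh^{j-1}w)+\vartheta_j\},\qquad|\vartheta_j|\le\varepsilon(\tau)(1+S^*(h^2)),\tag{5.7}$$

where $\varepsilon(\cdot)$ is a non-random function tending to $0$.

Partial integration gives $\int_0^\infty h(x)^je^{-zx}dx=j!/\prod_{l=0}^j(z-lg)$ for $z>0$. Hence

$$\mu_j:=\mathrm Eh(Z)^j=\frac{j!}{q_1\cdots q_j},\qquad
\beta_j:=\frac{\mathrm E(jh^{j-1}w)(Z)}{\mu_j}=\frac1{\rho(g+\rho)}\Big(\prod_{l=1}^j\frac{q_l}{q_l-\rho}-q_j\Big).$$

By (5.1), (5.4) and (a), $|\tau-\log(m/k)|\le k^{-1/4}$ off a negligible event. There $\alpha(\tau)/A(m/k)\to1$ uniformly, by (F3). With $P_j:=S(h^j)/\mu_j-1$, relations (5.6) and (5.7) therefore yield

$$u_j:=\frac{M^{(j)*}}{\mu_j(ce^{g\tau})^j}-1=P_j+\beta_jA(m/k)+\mathrm{Rem},\qquad j=1,2,3.$$

Here we used $A=O(A_0)$. Indeed, $a(t)/U(t)\sim ct^\gamma$ when $\gamma<0$, so $A=o(A_0)$ in Case II, while $a/U=o(A_0)$ in Case III.

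Let $u_0:=ce^{g\tau}-\gamma_+$. In Case I, $U(tx)/U(t)\to x^\gamma$ forces $c=\gamma$, so $u_0=0$. In Case II, $u_0=A_0(m/k)+\mathrm{Rem}$. In Case III, $u_0=\mathrm{Rem}$.

Both estimators are smooth functions of $(u_0,\dots,u_3)$ near $0$, with value $\gamma$ at $0$. Since $\mu_1^2/\mu_2=1-1/(2q_1)$ and $\mu_1\mu_2/\mu_3=1-2/(3q_1)$, rule (b) gives

$$\begin{aligned}
\hat\gamma^*_{m,2}(k)-\gamma&=\frac{u_0}{q_1}+\gamma_+u_1+q_1q_2(u_2-2u_1)+\mathrm{Rem},\\
\hat\gamma^*_{m,3}(k)-\gamma&=\frac{u_0}{\sqrt{q_1q_2}}+\frac{\gamma_+}2u_2+\frac{q_1q_3}2(u_3-u_2-u_1)+\mathrm{Rem}.
\end{aligned}$$

This has the form (5.5), with

$$L=\gamma_+P_1+q_1q_2(P_2-2P_1),\qquad\bar L=L-\tfrac12\gamma_+P_2-\tfrac12q_1q_3(P_3-P_2-P_1).$$

Each is distributed as a mean of $k$ centred i.i.d. variables with all moments finite. The values $V^2$ and $\bar V^2$ follow by substituting $k\mathrm EP_iP_j=\mu_{i+j}/(\mu_i\mu_j)-1$. The values $b$ and $\bar b$ follow from

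$$\beta_2-2\beta_1=\frac1{(q_1-\rho)(q_2-\rho)},\qquad\beta_3-\beta_2-\beta_1=\frac{2q_2-\rho}{(q_1-\rho)(q_2-\rho)(q_3-\rho)},$$

together with $\beta_1=1/(\rho(1-\rho))$ in Case I. $\square$

**Lemma 5.4.** *If $k\in K_m$ and $R(m,k)\sim\min_{K_m}R(m,\cdot)$, then $k/\kappa(m)\to y_0:=(V^2/b^2)^{1/(1-2\rho^*)}$. The same holds with bars.*

*Proof.* Along any subsequence on which $k/\kappa(m)\to y\in[0,\infty]$, (3.3) and (F3) give

$$\kappa(m)R(m,k)\to V^2/y+b^2y^{-2\rho^*}/(-2\rho^*).$$

For $y=\infty$ this uses Potter's bound and $m/k\ge\log m$. The right side has its unique minimum at $y_0$, and $[y_0\kappa(m)]\in K_m$ eventually. So $y=y_0$. $\square$

*Proof of Theorem 3.1.* Lemma 5.4 gives $k_0$ and $\bar k_0$. Let $k=k_0(n)$. Then $kb^2A_0^2(n/k)\to V^2/(-2\rho^*)$ by (3.3), so Lemma 5.3 with $m=n$ and $\xi^*=\xi=\eta$ gives the limit law at $k$. It remains to show that replacing $k$ by $\hat k$ changes the estimator by $o_p(k^{-1/2})$.

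By (F2), $\zeta_j:=\eta_{j+1}-\log(n/j)=\sum_{l=j+1}^n(Z_l-1)/l+O(1/j)$. For $d\le1/2$, the terms with $|l-k|\le dk$ have total variance $O(d/k)$. Kolmogorov's inequality, followed by $d\to0$, gives

$$\zeta_{\hat k}-\zeta_k=o_p(k^{-1/2}).\tag{5.8}$$

In particular both $\eta_{k+1}$ and $\eta_{\hat k+1}$ equal $\log(n/k)+o_p(1)$.

At index $j$ the average $S(\phi)$ equals $e^{-\zeta_j}G(\eta_{j+1})$, where

$$G(y):=\frac{e^y}n\sum_{i\le n}\phi((Y_i-y)_+),\qquad y>0.$$

The function $G$ is locally absolutely continuous, with $G'(y)=\frac{e^y}n\sum_{Y_i>y}(\phi-\phi')(Y_i-y)$. Since $\mathrm E\phi(Z)=\mathrm E\phi'(Z)$, this derivative has mean $0$ and variance at most $Ce^y/n$. So the oscillation of $G$ on $|y-\log(n/k)|\le d$, which is bounded by $\int|G'|$, has mean at most $Cd/\sqrt k$. Together with (5.8), this shows that each $S(\phi)$ changes by $o_p(k^{-1/2})$.

Now use (5.7), which holds pathwise for all indices. The quantities $\alpha(\tau)$ and $u_0$ are $O_p(k^{-1/2})$ and change by a factor $1+o_p(1)$. Hence $u_0,\dots,u_3$ change by $o_p(k^{-1/2})$. So does the estimator, which is a smooth function of them. $\square$

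*Proof of Theorem 3.2.* First take any array satisfying (5.4), and any intermediate sequence $k$ with

$$A_0(m/k)=o(k^{\delta-1/2}).\tag{5.9}$$

This is automatic for $\delta\ge1/2$. By (5.5) and (a), the truncation is inactive off a negligible event. Thus $B:=\hat\gamma^*_{m,4}(k)-\bar L-\bar bA_0(m/k)$ obeys the bound defining $\mathrm{Rem}$ off a negligible event $N$. The truncation also gives $\|B\|_4=O(k^\delta)$, so

$$\|B\mathbf 1_N\|_2\le\|B\|_4\Pr(N)^{1/4}=o(k^{-1/2}).$$

Therefore $\|B\|_2=o(k^{-1/2}+|A_0(m/k)|)$. Since $\bar L$ is centred and $\bar V\bar b\neq0$,

$$\mathrm E\{\hat\gamma^*_{m,4}(k)^2\}\sim\bar R(m,k).\tag{5.10}$$

Now consider the resample. By Lemma 5.1 and a diagonal argument, every subsequence of the integers $n$ has a further subsequence along which, almost surely,

$$\mathrm E\{\Delta^p\mid Y_1,Y_2,\dots\}\to0\quad\text{for all integers }p\ge2.$$

Fix such an outcome of the $Y_i$. Conditionally on it, $(\xi_i)$ is still an ordered exponential sample, (5.4) holds, and the left side of (5.10) is $Q(m,k)$. Choose $k\in K_m$ to maximize $|Q(m,k)/\bar R(m,k)-1|$. With the data fixed this is a non-random intermediate sequence, so the maximum tends to $0$ by (5.10).

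Consequently $\bar R(m,k^*(m))\sim\min_{K_m}\bar R(m,\cdot)$, and Lemma 5.4 gives $k^*(m)\sim\bar k_0(m)$. By the subsequence criterion, both limits hold in probability along the full sequence. For the last assertion use (5.10) with $\xi^*=\xi$. $\square$

*Proof of Corollary 3.3.* Here $\bar k_0(m)\sim c_1m^\nu$ for some $c_1>0$. Theorem 3.2 at $m=n_1$ and $m=n_2$ gives

$$\frac{k^*(n_1)^2}{k^*(n_2)}=c_1\Big(\frac{n_1^2}{n_2}\Big)^\nu(1+o_p(1))=\bar k_0(n)(1+o_p(1)).$$

By Theorem 3.1, $k_0(n)/\bar k_0(n)\to T(\gamma,\rho)^{1/(1-2\rho^*)}$.

With probability tending to one, $(\hat\gamma_n,\hat\rho_n)$ falls in the true case. In Cases I and III this follows from consistency, as $\rho^*=\rho$. In Case II it follows from (3.4), and there the formula for $T$ does not involve $\rho$. Hence $T(\hat\gamma_n,\hat\rho_n)\to T(\gamma,\rho)$ and $\hat k_0(n)/k_0(n)\to1$ in probability. Theorem 3.1 then gives the limit law.

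Finally, $\log k^*(n_1)=\nu\log n_1+O_p(1)$ and $\nu/(2\nu-2)=\rho^*$, so $\tilde\rho_n=\rho^*+O_p(1/\log n_1)$. By Lemma 5.3, $\hat\gamma_{n,2}([\sqrt n])=\gamma+O_p(n^{-1/4}+n^{\rho^*/2})$. Both errors are $o_p((\log n_1)^{-1/2})$. So the proposed pair is consistent, and it satisfies (3.4) in Case II. $\square$

**Lemma 5.5.** *Assume (4.1) with $\rho<0$, and (5.4). Then the conclusion of Lemma 5.3 holds for $\hat\gamma^*_{m,\theta}$, with the difference and the constants of Section 4.*

*Proof.* For $j=1,\dots,4$ put $y_j:=\xi_{[k\theta^j]+1}-\xi_{[k\theta^{j-1}]+1}$. By (F2) these are sums of $Z_l/l$ over disjoint blocks. They are therefore independent, and asymptotically normal by Lyapunov's theorem, with

$$\mathrm Ey_j=\ell+O(1/k),\qquad k\operatorname{Var}y_j\to\theta^{1-j}(\theta^{-1}-1),\qquad y_j-\mathrm Ey_j=O_L(k^{-1/2}).$$

By (5.4), their starred versions satisfy $y_j^*=y_j+o_L(k^{-1/2})$.

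Apply Lemma 5.2 with $f(t)=U(e^t)$, $\alpha(t)=A(e^t)$ and $g=\gamma$, at the point $\tau:=\xi^*_{[k\theta]+1}$. This gives

$$\ell\,\hat\gamma^*_{m,\theta}(k)=\log\frac{h_\gamma(y_2^*)+\alpha(\tau)\{w(y_2^*)+o(1)\}}{-h_\gamma(-y_1^*)-\alpha(\tau)\{w(-y_1^*)+o(1)\}},\tag{5.11}$$

where $o(1)$ refers to $\tau\to\infty$ and is uniform for bounded $y_1^*,y_2^*$. Off a negligible event, $y_j^*\to\ell$ and $\alpha(\tau)/A(m/k)\to\theta^{-\rho}$ uniformly. Using $-h_\lambda(-\ell)=\theta^\lambda h_\lambda(\ell)$, rule (b) gives

$$\hat\gamma^*_{m,\theta}(k)-\gamma=\frac{\theta^{-\gamma}(y_2-\mathrm Ey_2)-(y_1-\mathrm Ey_1)+(\theta^{-\rho}-1)w(\ell)A(m/k)}{\ell h_\gamma(\ell)}+\mathrm{Rem}.$$

This yields $V^2$ and $b$. At $k\theta^2$ the same formula holds with $y_3,y_4$ in place of $y_1,y_2$, and with $\theta^{-2\rho}A(m/k)$ in place of $A(m/k)$. Subtraction and independence yield $\bar V^2$ and $\bar b$. $\square$

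*Proof of Theorems 4.1 and 4.2.* Use Lemma 5.5 in place of Lemma 5.3 in the three preceding proofs. Two points change.

First, consider the passage from $k=k_0(n)$ to $\hat k$. For the original sample, $y_j=\ell+\zeta_{[k\theta^j]}-\zeta_{[k\theta^{j-1}]}+O(1/k)$. By the argument for (5.8) at these indices, $y_1$ and $y_2$ change by $o_p(k^{-1/2})$. Also $\alpha(\tau)$ is $O_p(k^{-1/2})$ and changes by a factor $1+o_p(1)$. So (5.11) changes by $o_p(k^{-1/2})$.

Second, $T=(1-\theta^{-2\rho})^2/(1+\theta^{-2})$ is now a continuous function of $\rho$ alone, so no choice of branch arises. $\square$

## A The two provisos

**Theorem A.**

*(i) Assume the conditions of Theorem 3.2, or of its counterpart in Theorem 4.1, but let $0<\delta<1/2$. Then $\Pr\{k^*(m)>\kappa(m)\log m\}\to1$, so $k^*(m)/\bar k_0(m)\to\infty$ in probability. If, however, $K_m$ is restricted to $k\le\kappa(m)\log m$, all results of Sections 3 and 4 hold for such $\delta$.*

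*(ii) Assume the conditions of Corollary 3.3 in Case II, with (3.4) replaced by $\Pr\{\hat\rho_n>\hat\gamma_n\}\to1$. Then $\hat k_0(n)/k_0(n)$ converges in probability to a constant smaller than $1$.*

*Proof.* (i) For $k\in K_m$, (3.3) and Potter's bound give

$$\sqrt k\,|A_0(m/k)|\le C\max\{1,(k/\kappa(m))^{1-\rho^*}\}.$$

This is $o(k^\delta)$ uniformly for $k\le\kappa(m)\log m$. So (5.9) holds on the restricted range, and the proofs of Section 5 apply there. In particular, with probability tending to one, $Q(m,k)\ge\bar V^2/(2m)$ on that range.

Now let $k=[m/\log m]$. Then $|A_0(m/k)|$ exceeds a fixed negative power of $\log m$, whereas $k^{\delta-1/2}$ is bounded by a negative power of $m$. Fix the data as in the proof of Theorem 3.2. By (5.5) and (a),

$$|D_m^*(k)|\ge\tfrac12|\bar bA_0(m/k)|>k^{\delta-1/2}$$

off a negligible event. The truncated statistic vanishes there, so $Q(m,k)=o_p(1/m)$. With probability tending to one, the minimum over $K_m$ therefore lies outside the restricted range.

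(ii) With probability tending to one, the formulas of Case III are used. The plug-in value of $\bar b/b$ then tends to $-\gamma q_1/(2q_2q_4)$, and

$$0<\frac{-\gamma q_1}{2q_2q_4}<\frac{-\gamma}{2q_2}=\frac12\Big(1-\frac{q_1}{q_2}\Big)<1-\sqrt{q_1/q_2}.$$

The last expression is the true value of $\bar b/b$. The ratio $V^2/\bar V^2$ is still estimated consistently, so $T(\hat\gamma_n,\hat\rho_n)$ has a limit smaller than $T(\gamma,\rho)$. $\square$

**Remark A.** The failure in (i) carries over to Corollary 3.3. Take $n_1=[\sqrt{n\log n}]$, so that $k^*(n_2)\le n_2\le2\log n_1$. With probability tending to one, $k^*(n_1)^2/k^*(n_2)\ge\frac12\kappa(n_1)^2\log n_1$, which is of larger order than $n^\nu$. A consistent pair as in (ii) is $\hat\gamma_n=\hat\gamma_{n,2}([\sqrt n])$, $\hat\rho_n=\tilde\rho_n+(\log n_1)^{-1/2}$.
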